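# Non-Gaussian limit laws for the kernel regression mode of smooth stationary and ergodic continuous time processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximiser $\hat\Theta_T$ of the Nadaraya–Watson estimator, with bandwidth $h_T$, for a stationary ergodic process $(X_t,Y_t)$ observed on $[0,T]$. The design $X$ is $\mathbb R^d$-valued and has infinitely differentiable paths. We impose moment and conditional density assumptions, and require the predictable part of the noise to average out at rate $T^{-1/2}$. No mixing condition is used. Suppose that $\kappa_T=Th_T^{d-1/3}\to\infty$ and that $h_T\le T^{-b}$ for some $b$ above an explicit exponent $b_d<1/d$. We prove that, at a nondegenerate mode $\Theta$, the error $\kappa_T^{\gamma}(\hat\Theta_T-\Theta)$ has a heavy-tailed limit law. Here $\gamma=6/13$ for $d=1$ and $\gamma=3d/(5d+2)$ for $d\ge2$. The estimator is located at a single near-stop of the design, whose geometric type differs in the cases $d=1$, $d=2$ and $d\ge3$. For $d\neq2$, the limit is a Fréchet scale mixture of Student laws.

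**Keywords** Regression mode · Nadaraya–Watson estimator · Continuous time processes · Ergodic processes · Undersmoothing · Sojourn times · Poisson convergence

**Mathematics Subject Classification** 62G08 · 62G20 · 60G10 · 60G55 · 60G70

## 1 Introduction

Estimating a mode by maximising a kernel estimator goes back to Parzen [17]. For independent data, normal limit laws were obtained by Eddy [10] and Romano [18] for densities, and by Ziegler [21] for regression with random design. Grund and Hall [14] analysed the influence of the bandwidth, and Chernoff [7] found a non-Gaussian limit for the uniform kernel. Laïb and Louani [16] treated kernel regression under ergodicity by martingale methods, which Didi and Louani [8] carried over to continuous time. Bouzebda and Didi [4] applied these methods to the mode of a continuous time regression. They state a consistency rate and a normal limit, in a framework where $Th_T^d\to\infty$.

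In continuous time, kernel estimators are sensitive to the regularity of the paths. Rough paths allow parametric rates; see Castellana and Leadbetter [6] and Bosq [3]. For differentiable real paths, Sköld and Hössjer [19] found a variance of order $T^{-1}\log(1/h_T)$, and Blanke [2] studied rates that depend on the path regularity. Such variance calculations describe the estimator at a typical point. A maximiser, however, looks for atypical points.

Let $(X_t,Y_t)_{t\in\mathbb R}$ be a strictly stationary ergodic process in $\mathbb R^d\times\mathbb R^q$. Let $f$ be the density of $X_0$, and put $m(x)=\mathbb E(\psi(Y_0)\mid X_0=x)$. Define

$$
f_T(x)=\frac1{Th_T^d}\int_0^TK\Big(\frac{x-X_t}{h_T}\Big)dt,\qquad 
\Psi_T(x)=\frac1{Th_T^d}\int_0^T\psi(Y_t)K\Big(\frac{x-X_t}{h_T}\Big)dt,
$$

and $\hat m_T=\Psi_T/f_T$. The maximiser $\Theta$ of $m$ on a compact set $\mathfrak C$ is estimated by a measurable maximiser $\hat\Theta_T$ of $\hat m_T$ on $\mathfrak C$. If $f_T$ vanishes somewhere on $\mathfrak C$, the estimators may be defined arbitrarily.

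A smooth design occasionally comes almost to rest. The estimator then gives a large weight to what is essentially one noisy response, and $\hat m_T$ has a spike. We ask the following question: *can the estimated mode be simply a place where the design paused, and if so, what is its law?*

A heuristic count suggests the answer. A pause of duration $\ell$ in a window of width $h$ changes $\hat m_T$ by about $\ell/(Th^d)$. To win at distance $r$ from $\Theta$, it needs $\ell\approx r^2Th^d$. The number of such pauses within distance $r$ of $\Theta$ is about

$$
\frac{Tr^d}{\ell}\prod_{j\ge1}\min(1,h/\ell^j)^d .
$$

At $\ell=h^{1/3}$ this equals $r^{d-2}$, so dimension two is critical.

- For $d=1$, the winner is a pause longer than $h^{1/3}$, at which the first three derivatives of $X$ are small.
- For $d=2$, it is a pause of length about $h^{1/3}$, at which the first two derivatives are small and the third is of order one.
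- For $d\ge3$, it is a shorter pause, along which the path is close to a parabola.

We prove the corresponding limit theorems for an explicit range of small bandwidths. This range contains bandwidths satisfying the usual condition $Th_T^d/\log T\to\infty$, and also bandwidths with $Th_T^d\to0$. We know of no earlier result giving these rates or limit laws.

The idea that degenerate critical points compete, and that the competition produces fractional exponents, is due to Berry [1], who studied moments of random wave intensities. A Poisson limit for related rare events, the close pairs of zeros of a Gaussian process with decaying correlations, was recently proved by Feng, Götze and Yao [11]. Our proof uses the conditional centring of [4, 8, 16], truncation in the manner of Fuk and Nagaev [13], and the conditional approach to Poisson convergence of Durrett and Resnick [9]. It also needs a sublevel set estimate with no logarithmic loss. This belongs to the tradition of van der Corput's lemma (see [5]) and is proved below.

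Section 2 contains the assumptions and the results. Section 3 discusses their scope, and the proofs are collected in Sect. 4.

## 2 Main results

We write $|\cdot|$ for the maximum norm and $\mathrm{Leb}$ for Lebesgue measure. A second subscript denotes a coordinate. The process is realised on a standard probability space as $(X_t,Y_t)=(X_0,Y_0)\circ\theta_t$, where $(\theta_t)$ is an ergodic measure-preserving flow. It is adapted to a filtration $\mathcal F_t=\theta_t^{-1}\mathcal F_0$. Put $W_t=(X_t,X_t',X_t'',X_t''',Y_t)$. For a fixed $\iota\in(0,1]$ and an interval $I$, let

$$
L_n(I)=1+\sup_{t\in I}\Big(|\psi(Y_t)|+|Y_t|+\sum_{j=0}^n|X_t^{(j)}|\Big)+\sup_{s\ne t\in I}\frac{|Y_t-Y_s|}{|t-s|^\iota},
$$

and abbreviate $L_t=L_{11}([t-1,t+1])$.

### 2.1 Assumptions

**(A.1)** $K$ is a Lipschitz probability density supported in $[-1,1]^d$. The function $\psi$ has at most polynomial growth and is continuous almost everywhere.

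**(A.2)** On a compact neighbourhood $\mathfrak C'$ of $\mathfrak C$, $f$ is positive and $m$ is Lipschitz. The maximiser $\Theta$ is unique and interior to $\mathfrak C$. The function $m$ is twice differentiable at $\Theta$, and $H=-m^{(2)}(\Theta)$ is positive definite.

**(A.3)** The paths of $X$ are $C^\infty$, and each $L_n([0,1])$ has moments of all orders. For $n\le4$, every $N$ and every Borel set $A$,

$$
\mathbb E\big[L_0^N;\ (X_0,\dots,X_0^{(n)})\in A\big]\le C_N\,\mathrm{Leb}(A).
$$

**(A.4)** For each $\delta\in(0,1]$, the vector $W_0$ has a continuous conditional density $p^\delta$ given $\mathcal F_{-\delta}$, with $\mathbb E\sup_w(1+|w|)^Np^\delta(w)<\infty$ for every $N$. The density $p^1$ is bounded by a constant.

Thus $p=\mathbb Ep^\delta$ is the continuous density of $W_0$. Define

$$
\Delta_0(x)=\int(\psi(y)-m(x))\,p^1(x,x_1,x_2,x_3,y)\,dx_1dx_2dx_3dy,\qquad\Delta_t=\Delta_0\circ\theta_t .
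$$

**(A.5)** $\displaystyle\sup_{x\in\mathfrak C'}\Big|\frac1T\int_0^T\Delta_t(x)dt\Big|=O_{\mathbb P}(T^{-1/2})$.

**(A.6)** $\displaystyle\int(\psi(y)-m(\Theta))_+\,p(\Theta,0,0,0,y)\,dy>0$.

### Comments on hypotheses

Condition (A.3) is a bound of the kind used in Kac–Rice calculations. Condition (A.4) extends the conditional density assumption of [4] to the derivatives of the design. Condition (A.6) says that the response can exceed the peak while the design is at rest.

Condition (A.5) holds, with $\Delta\equiv0$, if $\mathbb E(\psi(Y_t)\mid X_t,\mathcal F_{t-1})=m(X_t)$. This is a lagged form of condition (A.6)(i) of [4]. The lag is needed: for a response with continuous paths, conditioning on the whole past as in [4] makes $|\psi(Y_t)|$ a function of $X_t$. Our processes therefore lie outside the hypotheses of [4].

**Example 2.1** Let $X_t=\int_{-\infty}^tg(t-s)\,dB_s$, where $B$ is a $d$-dimensional Brownian motion. Suppose that $g\in C^\infty(\mathbb R)$ and all its derivatives are square integrable. Suppose also that $g$ vanishes on $(-\infty,0]$ but on no interval $[0,\delta]$. One may take $g(s)=e^{-1/s}(1+s)^{-\tau}$ for $s>0$, with $\tau>1/2$. This design has long memory when $\tau<1$. Let $Y_t=m(X_t)+\varepsilon_t$ and $\psi(y)=y$. Here $m$ is globally Lipschitz and satisfies (A.2), and $\varepsilon$ is an independent stationary Ornstein–Uhlenbeck process. Use the filtration of the driving noises.

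The functions $g,\dots,g^{(4)}$ are linearly independent on every $[0,\delta]$. Otherwise $g$ would solve a linear differential equation there with zero initial data. Hence, given $\mathcal F_{-\delta}$, the vector $(X_0,\dots,X_0^{(4)},\varepsilon_0)$ is Gaussian with a fixed nonsingular covariance. This gives (A.4) and (A.6). Gaussian regression gives $\mathbb E(L_0^N\mid (X_0,\dots,X_0^{(n)})=z)\le C(1+|z|)^N$, and (A.3) follows.

Finally, $\Delta_t(x)=c\,\varepsilon_{t-1}\phi(x-\mathbb E(X_t\mid\mathcal F_{t-1}))$ for a Gaussian density $\phi$. By independence, the time average of each $x$-derivative of $\Delta_t$ has second moment $O(1/T)$, uniformly in $x$. Sobolev's inequality then gives (A.5).

### 2.2 Theoretical properties

The exponents depend on $d$ as follows. In each case $\alpha=1+dk(k+1)/2$ and $\gamma=(\alpha-1)/(2\alpha-d)$.

| | $k$ | $\alpha$ | $\gamma$ | $b_d$ |
|---|---|---|---|---|
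| $d=1$ | $3$ | $7$ | $6/13$ | $11/16$ |
| $d=2$ | $3$ | $13$ | $1/2$ | $3/7$ |
| $d\ge3$ | $2$ | $3d+1$ | $\dfrac{3d}{5d+2}$ | $\dfrac{7d-2}{7d^2-d+2}$ |

The bandwidth is required to satisfy

$$
\kappa_T:=Th_T^{d-1/3}\to\infty,\qquad h_T\le T^{-b}\ \text{ for some }b>b_d. \tag{2.1}
$$

For $d=1$, this covers $h_T=T^{-b}$ with $11/16<b<3/2$.

#### 2.2.1 Limit law

For $a=(a_1,\dots,a_k)\in(\mathbb R^d)^k$, put

$$
P_a(s)=\sum_{j=1}^k\frac{a_js^j}{j!},\qquad S(a)=\sup_{u\in\mathbb R^d}\int_{\mathbb R}K(u-P_a(s))\,ds .
$$

Thus $S(a)$ is the height of the spike produced by the path $P_a$. To fix the time origin of that path, let

$$
\sigma(a)=-a_{k-1,1}/a_{k,1},\qquad\mathcal A=\{a:\ a_{k,1}\ne0,\ 0<\sigma(a)<1\}.
$$

Define

$$
p_*(a,y)=\begin{cases}p(\Theta,0,0,0,y),&d=1,\\ p(\Theta,0,0,a_3,y),&d=2,\\ \int p(\Theta,0,0,x_3,y)\,dx_3,&d\ge3.\end{cases}
$$

Consider a Poisson process of points $(z,a,y)$ in $E=\mathbb R^d\times\mathcal A\times\mathbb R^q$, with intensity $\mu=p_*(a,y)\,dz\,da\,dy$. Set

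$$
\lambda(a,y)=\frac{(\psi(y)-m(\Theta))_+\,S(a)}{f(\Theta)},\qquad Q(z)=\tfrac12z^\top Hz .
$$

By Lemma 4.2, the score $\lambda(a,y)-Q(z)$ is almost surely maximised by exactly one point of the process. Let $Z$ be its $z$-component and $V$ its score.

**Theorem 2.2** *Under (A.1)–(A.6) and (2.1), as $T\to\infty$,*

$$
\Big(\kappa_T^{\gamma}(\hat\Theta_T-\Theta),\ \kappa_T^{2\gamma}\big(\hat m_T(\hat\Theta_T)-m(\Theta)\big)\Big)\xrightarrow{\ \mathcal D\ }(Z,V).
$$

#### 2.2.2 Identification of the limit

Let $c_K=\mathrm{Leb}\{a\in\mathcal A:S(a)>1\}$. This constant depends only on $K$ and $d$.

**Theorem 2.3** *Assume (A.1)–(A.6). In every dimension, $V>0$ almost surely and $\mathbb P(|Z|>t)\asymp t^{-(2\alpha-d)}$ as $t\to\infty$. If $d\ne2$, then $p_*=p_*(y)$ does not depend on $a$, and*

$$
\mathbb P(V\le v)=\exp\big(-Bv^{-(\alpha-d/2)}\big),\qquad Z=\sqrt{2V}\,H^{-1/2}\,\mathbf N/\chi .
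$$

*Here $V$, $\mathbf N$ and $\chi$ are independent, $\mathbf N$ is standard normal in $\mathbb R^d$, $\chi^2$ is chi-squared with $2\alpha+2-d$ degrees of freedom, and*

$$
B=\frac{c_K(2\pi)^{d/2}\,\Gamma(\alpha-d/2)}{\Gamma(\alpha)\,f(\Theta)^\alpha\sqrt{\det H}}\int(\psi(y)-m(\Theta))_+^\alpha\,p_*(y)\,dy .
$$

For a real design, therefore, $(Th_T^{2/3})^{6/13}(\hat\Theta_T-\Theta)$ converges to a multiple of a Student variable with 15 degrees of freedom, times the square root of an independent Fréchet variable of index $13/2$.

**Corollary 2.4** *Under the hypotheses of Theorem 2.2, if $d\ne2$,*

$$
\frac{m(\Theta)-m(\hat\Theta_T)}{\hat m_T(\hat\Theta_T)-m(\hat\Theta_T)}\xrightarrow{\ \mathcal D\ }\mathrm{Beta}\Big(\frac d2,\ \alpha+1-\frac d2\Big).
$$

This limit does not depend on the kernel, the bandwidth or the law of the process.

## 3 Concluding remarks

For smooth designs, the condition $Th_T^d\to\infty$ is not necessary for consistency of the mode estimator. It is also not sufficient for asymptotic normality. Throughout (2.1), the error is determined by the law of the process at the instants when the design is nearly at rest.

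The results concern undersmoothing, and we claim no optimality for the rates. At $h_T=T^{-b_d}$, the winning spike has height of order $(Th_T^{d-1})^{-1/2}$. Up to logarithms, this is the size of the ordinary fluctuations of $\hat m_T$. We therefore expect that $b_d$ cannot be lowered, but we do not prove this. Larger bandwidths, and designs of finite smoothness, are not treated here.

## 4 Proofs

Throughout, $T$ is large, $h=h_T$ and $\kappa=\kappa_T$. The constants $C,c>0$ may change from line to line. Put

$$
r=\kappa^{-\gamma},\qquad \ell=r^2Th^d=h^{1/3}\kappa^{1-2\gamma},\qquad u_j=h/\ell^j .
$$

Then $u_k=1$ if $d=2$, and $u_k\to0$ otherwise. Moreover, for some $\vartheta\in(0,1)$,

$$
r^d(u_1\cdots u_k)^d=\ell/T,\qquad h=o(r^2),\qquad \ell=o(u_k),\qquad Th^{d-1}r^4\ge T^{4\vartheta}. \tag{4.1}
$$

The identity is equivalent to $r^{d-2}(r^2\kappa)^{1-\alpha}=1$, which is the definition of $\gamma$. For the other claims, (2.1) gives $1\le\kappa\le h^{-e}$ for some $e<1/b_d-d+1/3=2/(3(4\gamma-1))$. Hence $Th^{d-1}r^4=h^{-2/3}\kappa^{1-4\gamma}$ is at least a positive power of $T$. Also $h\kappa^{2\gamma}\to0$, because $\gamma>3/8$. Finally:

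- for $d=1$, $u_3=\kappa^{-3/13}$ and $\ell/u_3\le h^{1/11}$;
- for $d=2$, $\ell/u_3=h^{1/3}$;
- for $d\ge3$, $u_2\le h^{(d+2)/(7d-2)}$ and $\ell/u_2=\kappa^{-3(d-2)/(5d+2)}$.

We shall also use the bounds $h^{-d}\le T^{3/2}$ and $r^2\ge T^{2\vartheta-1/2}$.

Define the rescaled quantities

$$
z(t)=(X_t-\Theta)/r,\qquad a(t)=(X_t^{(j)}/u_j)_{1\le j\le k}.
$$

Put $t_i=i\ell$, and define the *marks* $\zeta_i=(z(t_i),a(t_i),Y_{t_i})$. By (A.3) and (4.1),

$$
\mathbb E\big[L_t^N;\ (z(t),a(t))\in A\big]\le C_N\frac\ell T\,\mathrm{Leb}(A). \tag{4.2}
$$

The same bound holds for the triple $(z(t),a(t),X_t^{(k+1)})$.

Let $\tau_sa=(P_a'(s),\dots,P_a^{(k)}(s))$. Since $\ell^{k+1}=o(h)$, Taylor's formula gives

$$
(X_{t+\ell s}-X_t)/h=P_{a(t)}(s)+o(1),\qquad a(t+\ell s)=\tau_sa(t)+o(1), \tag{4.3}
$$

uniformly for bounded $s$ and bounded $L_t$.

**Lemma 4.1** *Let $k\in\{2,3\}$, $x\in\mathbb R$ and $h,\lambda>0$.*

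(i) *Let $g\in C^k(I)$, and suppose that $g^{(k)}$ has at most seven zeros in the interval $I$. Outside a set of measure at most $60\lambda$, the inequality $|g(t)-x|\le h$ implies $|g^{(j)}(t)|\le h\lambda^{-j}$ for $1\le j\le k$.*

(ii) *Let $g\in C^{k+8}[0,1]$, with $|g^{(k+1)}|,|g^{(k+8)}|\le G$ and $g^{(k+1)}\ne0$ almost everywhere. Outside a set of measure at most $60\lambda$, the inequality $|g(t)-x|\le h$ implies that, for some $\rho\in\{1,\frac12,\frac14,\dots\}$,*

$$
|g^{(j)}(t)|\le h(\lambda\rho)^{-j}\quad(1\le j\le k),\qquad |g^{(k+1)}(t)|\le G(2\rho)^7 .
$$

**Proof of Lemma 4.1.** (i) Put $g_0=g-x$ and $g_j=g^{(j)}$ for $j\ge1$. By Rolle's theorem, each $g_{j-1}$ with $j\le k$ has at most ten intervals of monotonicity. If $j$ is the first index at which the conclusion fails, then $|g_{j-1}|\le h\lambda^{1-j}$ and $|g_{j-1}'|>h\lambda^{-j}$. On each interval of monotonicity, these two inequalities hold on a set of measure at most $2\lambda$. Summing over the intervals and over $j$ gives (i).

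(ii) Call a closed dyadic interval good if it contains at most seven zeros of $g^{(k)}$. On an interval $J$ that is not good, each of $g^{(k+1)},\dots,g^{(k+7)}$ has a zero. Successive integration then gives $|g^{(k+1)}|\le G\,\mathrm{Leb}(J)^7$ on $J$. Hence almost every point lies in a maximal good interval. If this interval has length $\rho$, then $|g^{(k+1)}|\le G(2\rho)^7$ on it: apply the last bound to its parent, or use the hypothesis when $\rho=1$. Now apply (i) on each maximal good interval, with $\lambda\rho$ in place of $\lambda$. The lengths $\rho$ sum to one. □

Let $S_D$ be defined like $S$, but with the integral restricted to $[-D,D]$. For $\lambda,v>0$, put

$$
\nu(\lambda)=\int_{\mathcal A\times\mathbb R^q}\mathbb 1\{\lambda(a,y)>\lambda\}\,p_*(a,y)\,da\,dy,\qquad\Lambda(v)=\int\nu(v+Q(z))\,dz .
$$

**Lemma 4.2** *The function $S$ is continuous on $\mathcal A$, $S_D\to S$ locally uniformly, and $0<c_K<\infty$. The function $\nu$ is continuous, $\nu(\lambda)\le C\lambda^{-\alpha}$, and $\nu(\lambda)\ge c\lambda^{-\alpha}$ for $\lambda\ge1$. Almost surely, the maximal score is positive and is attained exactly once. Almost surely, for each $\epsilon>0$, only finitely many Poisson points satisfy $\lambda(a,y)>\epsilon(1+|z|^2)$.*

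**Proof of Lemma 4.2.** On a compact subset of $\mathcal A$, we have $|P_{a,1}'(s)|\ge cD^{k-1}$ for $|s|\ge D$ and $D$ large. Thus $0\le S-S_D\le CD^{1-k}$ there. Each $S_D$ is continuous, hence so is $S$.

The maps $\tau_s$ preserve volume and $S$, and $\sigma(\tau_sa)=\sigma(a)-s$. The map $(a_j)\mapsto(\lambda^{-j}a_j)$ multiplies $S$ and $\sigma$ by $\lambda$, and volumes by $\lambda^{1-\alpha}$. Together these facts give

$$
\mathrm{Leb}\{a\in\mathcal A:S(a)>\lambda\}=c_K\lambda^{-\alpha}. \tag{4.4}
$$

Since $S>0$, we have $c_K>0$. To see that $c_K<\infty$, apply Lemma 4.1(i) to the coordinates of $P_a$. For almost every $a$ with $S(a)>1$, it shows that $\mathrm{Leb}\{s:|\tau_sa|\le C\}\ge c$. On the other hand,

$$
\int_{\mathcal A}\mathrm{Leb}\{s:|\tau_sa|\le C\}\,da=\mathrm{Leb}\{a:|a|\le C\}<\infty .
$$

Continuity of $\nu$ and the upper bound follow from (4.4) and (A.4). For $d\ne2$, (4.4) and (A.6) show that $\nu$ is a positive multiple of $\lambda^{-\alpha}$. For $d=2$, the same scaling gives

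$$
\mathrm{Leb}\{a\in\mathcal A:S(a)>\lambda,\ |a_3|\le c\}=\lambda^{-\alpha}\,\mathrm{Leb}\{a\in\mathcal A:S(a)>1,\ |a_3|\le c\lambda^3\}.
$$

The lower bound then follows from (A.6) and the continuity of $p$.

The expected number of scores above $v>0$ is $\Lambda(v)$. This is finite and continuous in $v$, because $\alpha>d/2$. We claim that $\Lambda(0+)=\infty$. For $d\neq2$ this is clear from the form of $\nu$. For $d=2$, $\Lambda(0+)$ is a positive multiple of $\int\lambda(a,y)p_*\,da\,dy$. That integral diverges, since $S(a)\ge c/(1+|a|)$ and $p_*$ does not depend on $a_1\in\mathbb R^2$. Hence the maximal score is positive and is attained exactly once. The last assertion follows from $\int\nu(\epsilon(1+|z|^2))\,dz<\infty$. □

We next control the part of the estimator that is not due to long pauses. Put

$$
w_t=1+|\psi(Y_t)|,\qquad\omega(x)=r^2+|x-\Theta|^2,\qquad v_T=r^2T^{-\vartheta},\qquad I_i=[i-1,i].
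$$

All time integrals are restricted to $[0,T]$. Call a measurable set $\mathcal W$ *$\epsilon$-admissible* if

$$
\int_{I_i\setminus\mathcal W}w_t\,\mathbb 1\{|X_t-x|\le2h\}\,dt\le\epsilon\,\omega(x)\,Th^d\qquad\text{for all }i\text{ and all }x\in\mathfrak C. \tag{4.5}
$$

For $U_t=1$ or $U_t=\psi(Y_t)$, define

$$
\Phi^{\mathcal W}(x)=\frac1{Th^d}\int_{[0,T]\setminus\mathcal W}U_tK\Big(\frac{x-X_t}h\Big)dt,\qquad
\bar\Phi(x)=\frac1{Th^d}\int_0^T\mathbb E\Big[U_tK\Big(\frac{x-X_t}h\Big)\Big|\mathcal F_{t-1}\Big]dt .
$$

**Proposition 4.3** *There is a constant $C_0$ with the following property. For each $\epsilon>0$, with probability tending to one, every $\epsilon$-admissible set $\mathcal W\subset\{t:|X_t'|\le v_T\}$ satisfies*

$$
|\Phi^{\mathcal W}(x)-\bar\Phi(x)|\le C_0\,\epsilon\,\omega(x),\qquad x\in\mathfrak C .
$$

**Proof of Proposition 4.3.** *Truncation.* Fix $\beta>0$ with $\beta(3d+q+4)<\vartheta/2$, and $n\geq3$ with $\beta(n-2)\ge2$. For $t\in I_i$, let $\chi_t=\mathbb 1\{L_n(I_i)\le T^\beta\}$. By (A.3), $\chi_t=1$ on all of $[0,T]$ with probability tending to one. Inserting $\chi_t$ in $\bar\Phi$ causes an error whose supremum has expectation at most

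$$
Ch^{-d}\,\mathbb E[L_n(I_1);\,L_n(I_1)>T^\beta]=o(r^2).
$$

We may therefore insert $\chi_t$ everywhere.

Two bounds will be used. The first is

$$
\int_{I_i}\chi_t|X_t'|\,\mathbb 1\{|X_t-x|\le h\}\,dt\le CT^\beta h. \tag{4.6}
$$

To prove it we use Yomdin's device of piecewise polynomial approximation [20]. Cut $I_i$ into $\lceil T^\beta\rceil$ equal intervals. On each of them, replace a coordinate of $X$ by its Taylor polynomial $P$ of degree $n-1$. The errors in the function and in its derivative are at most $T^{-2}\le h$. Moreover $\int|P'|\mathbb 1\{|P-x'|\le2h\}\le4nh$ for every real $x'$. This proves (4.6).

The second bound follows from the boundedness of $p^1$. For every $g\ge0$,

$$
\mathbb E\big[\chi_tw_t^2g(X_t')\mathbb 1\{|X_t-x|\le2h\}\,\big|\,\mathcal F_{t-1}\big]\le CT^{\beta(2d+q+2)}h^d\int_{|u|\le T^\beta}g(u)\,du. \tag{4.7}
$$

*Times with $|X_t'|>v_T$.* These do not belong to $\mathcal W$. Let $D_i(x)$ and $\bar D_i(x)$ be the contributions of such times in $I_i$ to $\Phi^{\mathcal W}(x)$ and to $\bar\Phi(x)$. By (4.6) and (4.1),

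$$
|D_i|\le \frac{CT^{2\beta}}{Th^{d-1}v_T}\le Cr^2T^{-2\vartheta}.
$$

Apply the Cauchy–Schwarz inequality with the factors $|X_t'|^{1/2}$ and $|X_t'|^{-1/2}$. Using (4.6), and (4.7) with $g(u)=|u|^{-1}\mathbb 1\{|u|>v_T\}$, we obtain

$$
\sum_i\mathbb E(D_i^2\mid\mathcal F_{i-2})\le\frac{CT^{\beta(3d+q+3)}\log T}{Th^{d-1}}\le r^4T^{-3\vartheta}.
$$

By (4.7) again, $|\bar D_i|\le T^{\vartheta/2-1}$. So $\bar D_i$ satisfies the same two bounds, up to constants.

The variables $D_i-\bar D_i$ are martingale differences along the even indices and along the odd indices. Freedman's inequality [12] states that a sum of martingale differences bounded by $M$, with total conditional variance at most $s^2$, exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2s^2+2My)\}$. It gives

$$
\mathbb P\Big(\Big|\sum_i(D_i-\bar D_i)(x)\Big|>\epsilon r^2\Big)\le4\exp(-c_\epsilon T^{2\vartheta}).
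$$

The sum has a Lipschitz constant in $x$ that is polynomial in $T$. A union bound over a net of polynomial size shows that its supremum on $\mathfrak C$ is at most $2\epsilon r^2$, with probability tending to one.

*Times with $|X_t'|\le v_T$.* By (4.7), their contribution to $\bar\Phi$ is at most $Cr^2T^{-\vartheta/2}$ in modulus. Take an $h$-net of $\mathfrak C$ with at most $CT^{3/2}$ points. For $x$ in this net, put

$$
\xi_i(x)=\min\Big\{1,\ \frac1{\epsilon\omega(x)Th^d}\int_{I_i}\chi_tw_t\,\mathbb 1\{|X_t-x|\le2h,\ |X_t'|\le v_T\}\,dt\Big\}.
$$

By (4.7), $\sum_i\mathbb E(\xi_i\mid\mathcal F_{i-2})\le\epsilon^{-1}T^{-\vartheta/2}$. Let $e^s=T^{\vartheta/2}$. Since $0\le\xi_i\le1$,

$$
\mathbb E(e^{s\xi_i}\mid\mathcal F_{i-2})\le\exp\{e^s\,\mathbb E(\xi_i\mid\mathcal F_{i-2})\}.
$$

The sum of the $\xi_i$ over either parity therefore exceeds $4/\vartheta$ with probability at most $e^{1/\epsilon}T^{-2}$. With probability tending to one, $\sum_i\xi_i(x)\le8/\vartheta$ at all points of the net.

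Suppose that this holds and that $\mathcal W$ satisfies (4.5). Let $x'\in\mathfrak C$ be within $h$ of a net point $x$. The slow times outside $\mathcal W$ contribute at most $\|K\|_\infty\epsilon\,\omega(x)\sum_i\xi_i(x)$ to $|\Phi^{\mathcal W}(x')|$. Since $\omega(x)\le2\omega(x')$, the proof is complete. □

The next two lemmas provide an admissible set made of finitely many short intervals.

**Lemma 4.4** *For $\epsilon,\eta>0$, there is $R$ such that the set*

$$
\mathcal B_R=\{t\in[0,T]:\ L_t\le R,\ |z(t)|\le R,\ |a(t)|\le R,\ |a_{k,1}(t)|\ge1/R\}
$$

*is $\epsilon$-admissible with probability at least $1-\eta$, for all large $T$.*

**Proof of Lemma 4.4.** Let $x\in\mathfrak C$, and choose $n\ge0$ with $4^nr^2\le\omega(x)<4^{n+1}r^2$. The right side of (4.5) is then at least $\epsilon4^n\ell$. Apply Lemma 4.1(ii) on $I_i$ to each coordinate of $X$, with $2h$ in place of $h$ and with

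$$
G=L_{11}(I_i),\qquad\lambda=\frac{\epsilon4^n\ell}{120\,d\,G}.
$$

Its nonvanishing hypothesis holds almost surely, because $X_t^{(k+1)}$ has a density. Since $w_t\le G$, the exceptional sets contribute at most $\epsilon4^n\ell/2$ to (4.5).

Consider any other time $t\in I_i$ with $|X_t-x|\le2h$. There are an integer $s\ge0$ and dyadic numbers $\rho_1,\dots,\rho_d\le1$ such that, for all $j\le k$ and $l\le d$,

$$
2^s\le L_t<2^{s+1},\quad|z(t)|\le2^{n+2},\quad|a_{j,l}(t)|\le C\Big(\frac{2^s}{4^n\rho_l}\Big)^j,\quad|X_{t,l}^{(k+1)}|\le C2^s\rho_l^7 .
$$

Here $C$ depends on $\epsilon$. Let $\mathcal E(n,s,\rho)$ be the set of times in $[0,T]$ satisfying these inequalities. It does not depend on $x$ or $i$. The inequalities confine $(z(t),a(t),X_t^{(k+1)})$ to a box of volume at most

$$
C\,2^{nd}\,4^{-n(\alpha-1)}\,2^{s(\alpha-1+d)}\prod_l\rho_l^{\,7-k(k+1)/2}.
$$

We have $k(k+1)/2\le6$ and $2(\alpha-1)>d$. Thus (4.2), with $N$ large, yields

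$$
\mathbb E\int_{\mathcal E(n,s,\rho)}w_t\,dt\le C\ell\,2^{-n-s}\prod_l\rho_l .
$$

This bound is summable over $(n,s,\rho)$. Choose a finite family of triples such that all remaining triples contribute at most $\eta\epsilon\ell/4$. On the sets of this finite family, $L_t$, $|z(t)|$ and $|a(t)|$ are bounded by some $R_0$. By (4.2), the times satisfying these bounds and $|a_{k,1}(t)|<1/R$ have expected $w$-weight at most $C(R_0)\ell/R$. For $R\ge R_0$ large, this is at most $\eta\epsilon\ell/4$.

By Markov's inequality, with probability at least $1-\eta$, the total $w$-weight of $\bigcup\mathcal E(n,s,\rho)\setminus\mathcal B_R$ is at most $\epsilon\ell/2$. On that event, (4.5) holds with $\mathcal W=\mathcal B_R$. □

**Lemma 4.5** *For $R,\eta>0$, there are a compact set $\mathcal K\subset E$ and a number $D$ with the following property. For large $T$, with probability at least $1-\eta$, the set $\mathcal B_R$ is covered by the intervals $[t_i-D\ell,t_i+D\ell]$ with $\zeta_i\in\mathcal K$ and $0<t_i\le T$.*

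**Proof of Lemma 4.5.** For $t\in\mathcal B_R$, we have $|\sigma(a(t))|\le R^2$. Choose $i$ such that $(t_i-t)/\ell\in(\sigma(a(t))-1,\sigma(a(t))]$. By (4.3), the mark $\zeta_i$ lies in a bounded set depending only on $R$. It also satisfies $|a_{k,1}(t_i)|\ge1/(2R)$ and $\sigma(a(t_i))\in[-o(1),1+o(1)]$.

By (4.2), the expected number of such marks with $\sigma$ within $\eta'$ of $\{0,1\}$ is $O(\eta')$. The expected number with $t_i$ within distance one of $\{0,T\}$ is $O(1/T)$. Take $\eta'$ small, let $\mathcal K$ be the closure of the part of the bounded set where $|a_{k,1}|\ge1/(2R)$ and $\eta'\le\sigma\le1-\eta'$, and take $D=R^2+1$. □

**Lemma 4.6** *The point process of the marks $\zeta_i\in E$, $0<t_i\le T$, converges in distribution, in the vague topology, to the Poisson process with intensity $\mu$.*

**Proof of Lemma 4.6.** Fix a compact set $\mathcal K\subset E$.

*Absence of clusters.* Put

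$$
e_\delta=\limsup_{T\to\infty}\sum_{0<t_i\le T}\mathbb P\big(\zeta_i\in\mathcal K,\ \zeta_j\in\mathcal K\text{ for some }j<i\text{ with }t_i-t_j<\delta\big).
$$

We first show that $e_\delta\to0$ as $\delta\to0$. Write $a=a(t_i)$ and $g=X_{t_i}^{(k+1)}$. Call $i$ regular if $L_{t_i}\le R$ and, in addition,

- $|g|\ge1/R$, when $d=1$;
- $|g_1|\ge1/R$ and $|a_{2,1}g_2-a_{2,2}g_1|\ge1/R$, when $d\ge3$.

By (4.2) and $L_{t_i}\ge|g|$, the density of $(z(t_i),a,g)$ is at most $C(\ell/T)(1+|g|)^{-d-1}$. So the expected number of irregular marks in $\mathcal K$ tends to zero as $R\to\infty$, uniformly in $T$. It remains to show that, for $\delta$ small in terms of $R$ and $\mathcal K$, a regular $i$ with $\zeta_i\in\mathcal K$ has no such predecessor $j$.

Suppose that it has one. We claim that $X_{t,1}^{(k)}$ has constant sign on $[t_j,t_i]$. If $d=2$, this follows from $|a_{3,1}|\ge c$, $u_3=1$ and $L_{t_i}\le R$, for $\delta$ small.

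If $d\ne2$ and $\delta$ is small, then $|X_{t,1}^{(k+1)}|\ge1/(2R)$ on $[t_j,t_i]$. Since $X^{(k)}=O(u_k)$ at both endpoints, $t_j-t_i=u_ks$ with $s$ bounded. At both endpoints we also have $X^{(k-1)}=O(u_k\ell)=o(u_k^2)$. Taylor's formula for $X^{(k-1)}$ therefore gives

$$
a_ks+gs^2/2=o(1).
$$

For $d\ge3$, the determinant condition forces $s=o(1)$. For $d=1$, we also have $X'=O(u_3\ell^2)=o(u_3^3)$ at both endpoints, and expanding $X'$ gives $a_3s^2/2+gs^3/6=o(1)$. The two relations imply $a_3s^2=o(1)$, so again $s=o(1)$. As $|X_{t_i,1}^{(k)}|\ge cu_k$ and $L_{t_i}\le R$, the claim follows.

Now $\sigma(a(t_j))\le1-c$. By (4.3), the product $X^{(k-1)}_{t,1}X^{(k)}_{t,1}$ is positive at $t=t_j+\ell\le t_i$. By the claim, it remains positive up to $t_i$. This contradicts $\sigma(a(t_i))>0$. Hence $e_\delta\to0$.

*The Laplace functional.* Let $\varphi:E\to[0,1]$ be continuous and supported in $\mathcal K$, and extend it by zero outside $E$. Put $\varphi_i=\varphi(\zeta_i)$ and $\bar\varphi_i=\mathbb E(\varphi_i\mid\mathcal F_{t_i-\delta})$. Let $p_k^\delta$ be the conditional density of $(X_0,\dots,X_0^{(k)},Y_0)$ given $\mathcal F_{-\delta}$. By (4.1), $\bar\varphi_i=(\ell/T)\,G_T\circ\theta_{t_i}$, where

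$$
G_T=\int\varphi(z,a,y)\,p_k^\delta(\Theta+rz,u_1a_1,\dots,u_ka_k,y)\,dz\,da\,dy .
$$

By (A.4), $G_T$ converges in $L^1$ to a variable $G$ with mean $\mu(\varphi)$. The map $t\mapsto G\circ\theta_t$ is continuous in $L^1$, and $\ell\to0$. The mean ergodic theorem, together with monotonicity in $n$, therefore gives

$$
\mathbb E\max_{n\le T/\ell}\Big|\sum_{i=1}^n\bar\varphi_i-\frac{n\ell}T\mu(\varphi)\Big|\to0. \tag{4.8}
$$

Let $\Pi_n=\prod_{i=1}^n(1-\varphi_i)$. Let $\Pi_i'$ be the product of the factors $1-\varphi_j$ with $0<t_j\le t_i-\delta$; it is $\mathcal F_{t_i-\delta}$-measurable. Uniformly in $n\le T/\ell$,

$$
1-\mathbb E\Pi_n=\sum_{i\le n}\mathbb E(\Pi_{i-1}\varphi_i)=\mathbb E\sum_{i\le n}\Pi_i'\bar\varphi_i+O(e_\delta)+o(1).
$$

The sequence $\Pi_i'$ is nonincreasing, with values in $[0,1]$. By summation by parts and (4.8), we may replace $\bar\varphi_i$ by $\mu(\varphi)\ell/T$ at a cost $o(1)$. Replacing $\Pi_i'$ by $\Pi_{i-1}$ then costs $O(1/T)$. Thus

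$$
\mathbb E\Pi_n=1-\mu(\varphi)\frac\ell T\sum_{i<n}\mathbb E\Pi_i+O(e_\delta)+o(1).
$$

Gronwall's lemma gives $\mathbb E\Pi_{\lfloor T/\ell\rfloor}=e^{-\mu(\varphi)}+O(e_\delta)+o(1)$. Let $T\to\infty$ and then $\delta\to0$. Taking $\varphi=1-e^{-\phi}$, for $\phi\geq0$ continuous with compact support, we obtain the convergence of the Laplace functionals. □

**Proof of Theorem 2.2.** *The centring.* Write $\bar f_T$ and $\bar\Psi_T$ for $\bar\Phi$ with $U=1$ and $U=\psi(Y)$. Let $\tilde f_T$ be the average over $t\in[0,T]$ of the conditional density of $X_t$ given $\mathcal F_{t-1}$. By the ergodic theorem for integrable variables with values in a separable Banach space [15], $\tilde f_T\to f$ uniformly on $\mathfrak C'$, almost surely. Hence $\bar f_T\to f$ uniformly on $\mathfrak C$. Moreover,

$$
(\bar\Psi_T-m\bar f_T)(x)=\int K(u)\Big\{\frac1T\int_0^T\Delta_t(x-hu)\,dt+\big(m(x-hu)-m(x)\big)\tilde f_T(x-hu)\Big\}du .
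$$

By (A.2), (A.5) and (4.1), this is $O_{\mathbb P}(T^{-1/2}+h)=o_{\mathbb P}(r^2)$, uniformly on $\mathfrak C$.

*Expansion of the estimator.* Fix $\eta>0$ and a small $\epsilon>0$. Choose $R$, $\mathcal K$ and $D$ by Lemmas 4.4 and 4.5. Enlarge $\mathcal K$ so that $\mu(\partial\mathcal K)=0$ and so that it contains the maximising Poisson point with probability at least $1-\eta$. Then enlarge $D$ so that $|\psi(y)-m(\Theta)|(S-S_D)(a)\le\epsilon f(\Theta)$ on $\mathcal K$.

From now on, $i$ ranges over the indices with $0<t_i\le T$ and $\zeta_i\in\mathcal K$. Write $\zeta_i=(z_i,a^i,y_i)$, and let $\mathcal W$ be the union of the intervals $[t_i-D\ell,t_i+D\ell]$. Outside an event of probability at most $5\eta+o(1)$, the following hold:

- $\mathcal W$ is $\epsilon$-admissible and is contained in $[0,T]$, by Lemmas 4.4 and 4.5 and by (4.2);
- all the $L_{t_i}$ are bounded by a constant, by (4.2);
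- the number of marks is bounded by a constant, and the $z_i$ are separated by a positive constant, by Lemma 4.6.

We work on the complement of that event. By (4.3), $X$ moves by $O(h)$ on each interval of $\mathcal W$, so these intervals are disjoint. The speed on them is $O(u_1)$, and $u_1=(Th^{d-1}r^2)^{-1}=o(v_T)$. Thus Proposition 4.3 applies to $\mathcal W$.

The $i$-th interval contributes $r^2J_i(x)$ to $f_T(x)$, where

$$
J_i(x)=\int_{-D}^DK\Big(\frac{x-X_{t_i+\ell s}}h\Big)ds .
$$

By (4.3), $\sup J_i=S_D(a^i)+o(1)$. The function $J_i$ vanishes outside a ball $\mathcal O_i$ of radius $O(h)=o(r)$ centred at $X_{t_i}$. These balls are disjoint and lie in $\mathfrak C$.

On the $i$-th interval, $Y_t-y_i=O(\ell^\iota)$. Almost surely, $\psi$ is continuous at the $y$-components of all the limiting Poisson points. By Lemma 4.6, $\psi(Y_t)-\psi(y_i)$ therefore tends to zero in probability, uniformly over these intervals.

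For $\epsilon$ small, Proposition 4.3 shows that $f_T\ge\frac12\min_{\mathfrak C}f$ on $\mathfrak C$, with probability tending to one. It also shows that $f_T=f(\Theta)+o_{\mathbb P}(1)$ on the balls. Now use $\hat m_T-m=(\Psi_T-mf_T)/f_T$. Outside a further event of probability $o(1)$, for all $x=\Theta+rz\in\mathfrak C$,

$$
\Big|\frac{\hat m_T(x)-m(x)}{r^2}-\sum_i\frac{\psi(y_i)-m(\Theta)}{f(\Theta)}J_i(x)\Big|\le C_1\epsilon(1+|z|^2). \tag{4.9}
$$

The constant $C_1$ depends on neither $\epsilon$ nor $\eta$.

*Location of the maximum.* By (A.2), $m(x)-m(\Theta)\le-c_1|x-\Theta|^2$ on $\mathfrak C$. Also $r^{-2}(m(\Theta+rz)-m(\Theta))\to-Q(z)$ locally uniformly. Put $\epsilon'=(C_1+2)\epsilon$, and suppose that $\epsilon'\le c_1$. By (4.9), the function $r^{-2}(\hat m_T-m(\Theta))$ is at most $\epsilon'$ outside the balls. Its supremum on $\mathcal O_i$ is within $\epsilon'(1+|z_i|^2)$ of the score $\lambda(a^i,y_i)-Q(z_i)$.

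Say that a configuration has a gap if its top point $z_*$, of score $v_*$, satisfies three conditions:

- $\epsilon'(1+|z_*|^2)<\eta$;
- $v_*-\epsilon'(1+|z_*|^2)>\epsilon'$;
- $v_*-\epsilon'(1+|z_*|^2)>\lambda(a,y)-Q(z)+\epsilon'(1+|z|^2)$ for every other point $(z,a,y)$.

By Lemma 4.2, the probability that the Poisson process has a gap tends to one as $\epsilon\to0$. Choose $\epsilon$ at the outset so that this probability exceeds $1-\eta$. By Lemma 4.6 and the continuous mapping theorem, the marks in $\mathcal K$ then have a gap with probability at least $1-2\eta-o(1)$.

When they do, $\hat\Theta_T$ lies in the ball of the top mark. Hence $(\hat\Theta_T-\Theta)/r=z_*+o(1)$, and $r^{-2}(\hat m_T(\hat\Theta_T)-m(\Theta))$ is within $\eta$ of $v_*$. The pair $(z_*,v_*)$ converges in distribution to the corresponding pair for the Poisson points in $\mathcal K$, with any fixed convention when there is no positive score. That pair equals $(Z,V)$ with probability at least $1-\eta$. Since $\eta$ is arbitrary, the theorem follows. □

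**Proof of Theorem 2.3.** Positivity of $V$ is part of Lemma 4.2. A point with score $v>0$ is the top point exactly when no other score exceeds $v$, and this has probability $e^{-\Lambda(v)}$. Mecke's formula therefore gives

$$
e^{-\Lambda(1)}\int_{|z|>t}\nu(1+Q(z))\,dz\le\mathbb P(|Z|>t)\le\int_{|z|>t}\nu(Q(z))\,dz .
$$

By Lemma 4.2, both bounds are of order $t^{d-2\alpha}$.

Let $d\ne2$. By (4.4), $\nu(\lambda)=A\lambda^{-\alpha}$, where

$$
A=c_Kf(\Theta)^{-\alpha}\int(\psi(y)-m(\Theta))_+^\alpha\,p_*(y)\,dy .
$$

Mecke's formula shows that $(Z,V)$ has the density $\alpha A(v+Q(z))^{-\alpha-1}e^{-\Lambda(v)}$ for $v>0$. Substitute $z=\sqrt{2v}\,H^{-1/2}u$, and use

$$
\int_{\mathbb R^d}(1+u^\top u)^{-\alpha}du=\pi^{d/2}\,\frac{\Gamma(\alpha-d/2)}{\Gamma(\alpha)}.
$$

This gives $\Lambda(v)=Bv^{-(\alpha-d/2)}$. The same substitution shows that $H^{1/2}Z/\sqrt{2V}$ is independent of $V$, with density proportional to $(1+u^\top u)^{-\alpha-1}$. This is the density of $\mathbf N/\chi$. □

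**Proof of Corollary 2.4.** By Theorem 2.2 and (A.2), the ratio converges in distribution to $Q(Z)/(V+Q(Z))$. By Theorem 2.3, this equals $\mathbf N^\top\mathbf N/(\chi^2+\mathbf N^\top\mathbf N)$, which has the stated beta law. □
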